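\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Superpolynomial lower bounds for the inverses of ghost-point matrices
on smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coco--Russo method imposes a Dirichlet condition by interpolation on $s$
grid points per direction. For $s=2$ in one dimension, the inverse of its matrix
is known to have $p$-norm of order $h^{-1/p}$. We show that this estimate holds
for every $s$ and in every dimension on a box with one unfitted face, and that
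it can fail completely on curved domains. On every bounded $C^\infty$ domain,
and for every position of the grid, the norm of the inverse grows faster than
any power of $1/h$ in the following cases: for the Laplacian in dimension at
least three with $s\ge6$; for the planar Laplacian with $6\le s\le12$ or $s$
large enough; and for $-u_{xx}-au_{yy}$ with $a>4+2\sqrt3$ and $s\ge3$, which
includes the standard biquadratic scheme. In these cases the method diverges for
generic $C^\infty$ solutions. The proof builds wave packets from the zeros of a
boundary symbol.
\end{abstract}

{\bf Keywords:} ghost-point method, stability, block Toeplitz symbol, wave
packet pseudomodes.

\section{Introduction}\label{sec:intro}

A finite difference method for an elliptic problem is stable when the inverses
of its matrices $A_h$ stay under control as the step $h$ tends to zero. Coco,
Ekstr\"om, Russo, Serra-Capizzano and Stissi~\cite{CERSS} studied this question
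for the ghost-point method of Coco and Russo~\cite{CR13}. They formulated the
method with a boundary stencil of arbitrary size $s$ and found, for $s=2$ in one
dimension, that $\|A_h^{-1}\|_p$ is of order $h^{-1/p}$. They also computed the
spectral distribution in one and two dimensions, and they proposed to extend the
analysis to general domains and coefficients.

Here we show that there is a limit to such an extension. On the box considered
in~\cite{CERSS} the order $h^{-1/p}$ is correct for every $s$ and every
dimension $d$ (Theorem~\ref{th:box}). On a smooth domain there may be no
polynomial bound at all. For the Laplacian we prove that
\[
h^N\|A_h^{-1}\|_p\to\infty\quad\text{as }h\to0,\qquad\text{for all $N$ and $p$},
\]
on every bounded $C^\infty$ domain, when $d\ge3$ and $s\ge6$, and when $d=2$ and
either $6\le s\le12$ or $s$ is large enough. For sufficiently anisotropic
constant coefficients the same holds for every $s\ge3$ (Theorem~\ref{th:main}).
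The limit is uniform in the position of the grid, so the instability cannot be
avoided by translating the grid or by skipping some values of $h$. It is also
strong enough to defeat every order of consistency
(Corollary~\ref{cor:div}).

Subsection~\ref{ssec:method} describes the method and the related literature,
and Subsection~\ref{ssec:tools} collects the facts on interpolation that we
need. Section~\ref{sec:box} treats the box. Section~\ref{sec:smooth} contains
the lower bounds, followed by comments on their relation to the spectral
distribution. Section~\ref{sec:final} lists what is left open.

\subsection{Method description and earlier work}\label{ssec:method}

Let $a_1,\dots,a_d>0$ be constants, and consider
\begin{equation}\label{pde}
Lu=-\sum_{i=1}^d a_i\,\partial_i^2u=f\ \text{ in }\Omega,\qquad
u=g\ \text{ on }\partial\Omega .
\end{equation}
The grid is any translate of $h\mathbb Z^d$. Its points in $\Omega$ are
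\emph{internal} and form the set $\Omega_h$. At these points $L$ is replaced by
the usual $(2d+1)$-point central difference operator. A \emph{ghost point} is a
grid point outside $\Omega$ at distance $h$ from an internal point.

Fix the stencil size $s\ge2$, put $m=s-1$, and let $\ell_0,\dots,\ell_m$ be the
Lagrange polynomials of the nodes $0,\dots,m$. For a ghost point $G$, let $B_G$
be the closest point of $\partial\Omega$, and write
$B_G-G=h(\varsigma_1\xi_1,\dots,\varsigma_d\xi_d)$ with $\xi_i\ge0$ and
$\varsigma_i=\pm1$. The equation at $G$ is
\begin{equation}\label{ghost}
\sum_{j\in\{0,\dots,m\}^d}\ell_{j_1}(\xi_1)\cdots\ell_{j_d}(\xi_d)\,
u_h\bigl(G+h(\varsigma_1j_1,\dots,\varsigma_dj_d)\bigr)=g(B_G).
\end{equation}
When \eqref{ghost} involves a point that is neither internal nor ghost, the
stencil is reduced in~\cite{CR13}. For such $G$ we allow the left-hand side to
be replaced by any real linear combination of the unknowns within distance
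$O(h)$ of $G$. We denote by $A_h$ the matrix of the resulting system for the
internal and ghost values, and by $\|\cdot\|_p$ the vector $p$-norm and the
induced matrix norm. If $A_h$ is singular we set $\|A_h^{-1}\|_p=\infty$.

The usual choices are $s=2$ and $s=3$. The known theory is summarized
in~\cite{ACZ,CR24}. These papers attribute to~\cite{CERSS} the convergence
analysis on intervals and on rectangles parallel to the axes, and they describe
the general case as open. Ill-conditioning has been observed numerically for
fourth order variants with two layers of ghost points~\cite{CR24,CCCP}, where it
is ascribed to a small coefficient of $u_h(G)$ in the equation at $G$. That
coefficient stays away from zero in our construction. We know of no earlier
superpolynomial lower bound for this method.

There is a classical reason for combining central differences with a large
boundary stencil, namely Richardson extrapolation and deferred correction. For a
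scheme of Kreiss, which interpolates along grid lines, this gives provably high
accuracy on general regions~\cite{PPW,Sta}. Our results show that the same
programme fails for the closure \eqref{ghost} in the cases listed above.

Several ideas in the proof are borrowed. Testing a boundary closure on decaying
modes in a half-space is the normal mode analysis of~\cite{GKS}; a boundary
Fourier analysis is used in~\cite{CMS} to design smoothers for the present
method. The construction of approximate null vectors at a zero of a complex
symbol goes back to H\"ormander~\cite{Hor}, and our model operator is of the
type studied by Mizohata~\cite{Miz}. Semiclassical and Toeplitz versions of the
construction are in~\cite{DSZ} and~\cite{TC}. Our contribution is to show that
the boundary symbol of \eqref{ghost} has zeros of the required kind, and that
every smooth boundary supplies the required slow variation on every fine grid.

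\subsection{Interpolation symbols and related tools}\label{ssec:tools}

Interpolation acts on the sequence $(z^j)_j$ through the polynomial
\begin{equation}\label{P}
P(\xi,z)=\sum_{j=0}^m\ell_j(\xi)z^j=1-\sum_{j=1}^mc_j(\xi)(1-z)^j,\qquad
c_j(\xi)=\frac{\xi}{j}\prod_{i=1}^{j-1}\Bigl(1-\frac\xi i\Bigr).
\end{equation}
The second expression is Newton's formula. It shows that $P(\xi,\cdot)$ is the
Taylor polynomial of $z^\xi$ at $z=1$. Powers and logarithms always have their
principal values, and we put
\[
\Psi(\xi,z)=z^{-\xi}P(\xi,z),\qquad \gamma=\gamma(\xi)=(m+1)c_{m+1}(\xi).
\]
Note that $\gamma>0$ for $0<\xi<1$.

\begin{lemma}\label{lem:P}
Let $0\le\xi\le1$.
\begin{itemize}
\item[(a)] We have $z\,\partial_zP-\xi P=-\gamma(1-z)^m$. If $m\ge5$, then
$\gamma\le1/6$.
\item[(b)] If $0<z\le1$, then $P(\xi,z)\ge z^\xi$. If $z\in\mathbb C$ and
$|1-z|<1$, then
\[
|\Psi(\xi,z)-1|\le\frac{\gamma\,|1-z|^{m+1}(1+|1-z|)}{(m+1)\,|z|^{1+\xi}}.
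\]
\item[(c)] If $0<\xi<1$, $r>0$ and $\xi^2(1+mr)\le1$, then
$-P(\xi,-r)\le\gamma(1+r)^m$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity in (a) follows from $(j+1)c_{j+1}=(j-\xi)c_j$. Moreover
$\gamma\le\xi\ee^{-\xi H}\le1/(\ee H)$ with $H=\sum_{i\le m}1/i$, and
$\ee H>6$ for $m\ge5$.

For (b), put $w=1-z$. Then $P-z^\xi=\sum_{j>m}c_jw^j$, and the $c_j$ decrease to
zero. This gives the first claim. The second follows from
\[
z\sum_{j>m}c_jw^j=c_{m+1}w^{m+1}-\sum_{j>m+1}(c_{j-1}-c_j)w^j .
\]

For (c), comparing coefficients in (a) gives
$(j-\xi)\ell_j(\xi)=-\gamma(-1)^j\binom mj$. Hence
\[
\gamma(1+r)^m+P(\xi,-r)=\gamma\sum_{j=0}^m\binom mj r^j
\Bigl(1-\frac1{j-\xi}\Bigr)
\ge\gamma\Bigl(\frac{1+\xi}{\xi}-\frac{mr\xi}{1-\xi}\Bigr)\ge0.\qedhere
\]
\end{proof}

\section{Matrix formulation and norm estimates on a box}\label{sec:box}

As in~\cite{CERSS}, let $h=1/(n+1)$ and $\Omega=(0,1)^{d-1}\times(\xi h,1)$ with
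$0\le\xi<1$. The grid is $h\mathbb Z^d$, and the boundary conditions on the
fitted faces are eliminated. Let $u_j\in\mathbb R^{n^{d-1}}$ collect the
unknowns at height $jh$, with $u_{n+1}=0$. The system reads
\[
\sum_{j=0}^m\ell_j(\xi)u_j=g,\qquad
\frac{a_d}{h^2}\bigl((2I+T)u_j-u_{j-1}-u_{j+1}\bigr)=f_j,\quad j=1,\dots,n,
\]
where $T$ is the $(d-1)$-level Toeplitz matrix generated by
$t(\theta)=\sum_{i<d}(a_i/a_d)(2-2\cos\theta_i)$.

The sine transform diagonalizes $T$, with eigenvalues $t(\theta)$ for
$\theta\in\{\pi h,\dots,n\pi h\}^{d-1}$. For a function $\phi$ that is even in
each variable, let $S(\phi)$ be the symmetric matrix with the same eigenvectors
and with eigenvalues $\phi(\theta)$. The matrix $S(\prod_i\cos j_i\theta_i)$
averages shifts of the odd periodic extension of a vector. Therefore
\begin{equation}\label{wiener}
\|S(\phi)\|_1=\|S(\phi)\|_\infty\le\|\phi\|_W,
\end{equation}
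where $\|\phi\|_W$ is the sum of the moduli of the Fourier coefficients of
$\phi$.

\begin{theorem}\label{th:box}
Fix $d\ge2$, $s\ge2$ and $a_1,\dots,a_d>0$. There are $c,C,n_0>0$ such that, on
the box above,
\[
c\,h^{-1/p}\le\|A_h^{-1}\|_p\le C\,h^{-1/p}
\qquad\text{for all } n\ge n_0,\ \xi\in[0,1),\ p\in[1,\infty].
\]
\end{theorem}

\begin{proof}
Define $\rho=\ee^{-\omega}\in(0,1]$ by $\rho+\rho^{-1}=2+t(\theta)$, so that
$\omega$ is comparable to $|\theta|$ on $[0,\pi]^{d-1}$. The solution of the
homogeneous internal equations with $u_0=v$ is $u_j=H_jv$, where
\[
H_j=S\Bigl(\frac{\rho^j-\rho^{2n+2-j}}{1-\rho^{2n+2}}\Bigr).
\]
The maximum principle gives $\|H_j\|_1=\|H_j\|_\infty\le1$. The ghost equations
map this solution to $Kv$, with
\[
K=\sum_{j=0}^m\ell_j(\xi)H_j
=S\bigl(P(\xi,\rho)\bigr)
+S\Bigl(\frac{P(\xi,\rho)-P(\xi,\rho^{-1})}{\rho^{-2n-2}-1}\Bigr).
\]
The eigenvalues of the last matrix are $O(h\ee^{-\omega/h})$, so the sum of
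their moduli is $O(h)$. Its unit eigenvectors have entries $O(n^{-(d-1)/2})$.
Hence its $\infty$-norm is $O(h)$.

By a Neumann series, $(2+t)^{-1}$ has nonnegative Fourier coefficients with sum
$1/2$. The function $\rho$ is a power series in $(2+t)^{-1}$ whose nonzero
coefficients are the Catalan numbers, and this series converges at $1/2$. Thus
$\|\rho\|_W<\infty$. By Lemma~\ref{lem:P}(b), $P(\xi,\rho)\ge\min\rho>0$.
Wiener's lemma and the continuity of inversion now bound $\|1/P(\xi,\rho)\|_W$
uniformly for $\xi\in[0,1]$. By \eqref{wiener},
$\|K^{-1}\|_1=\|K^{-1}\|_\infty\le C$ for large $n$.

Let $\tilde u$ solve the internal equations with $\tilde u_0=0$. The maximum
principle and symmetry give $\|\tilde u\|_p\le\|f\|_p/(8a_d)$ for $p=1,\infty$.
The solution of the full system is
\[
u_j=\tilde u_j+H_jK^{-1}\Bigl(g-\sum_i\ell_i(\xi)\tilde u_i\Bigr).
\]
Hence $\|A_h^{-1}\|_\infty\le C$ and $\|A_h^{-1}\|_1\le Cn$, and the
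Riesz--Thorin theorem gives the upper bound.

For the lower bound, let $v$ be the lowest eigenvector of $T$, for which
$\omega=O(h)$, and let $u_j=H_jv$. Then $\|u_j\|_p\ge c\|v\|_p$ for $j\le n/2$,
while $\|A_hu\|_p=\|Kv\|_p\le C\|v\|_p$.
\end{proof}

\section{Problem formulation on smooth domains and related analysis}
\label{sec:smooth}

On the box, stability comes from the positivity of $P(\xi,z)$ for $0<z\le1$. At
an oblique boundary a decaying mode can alternate in sign along one axis, and
$P(\xi,z)$ does vanish for negative $z$. We define the relevant symbol in
Subsection~\ref{ssec:symbol} and turn its zeros into approximate null vectors in
Subsection~\ref{ssec:packet}. The zeros are found in
Subsections~\ref{ssec:diag}--\ref{ssec:large}, and the main theorem follows in
Subsection~\ref{ssec:main}. Throughout, $d\ge2$ and $\Omega$ is a bounded domain
with $C^\infty$ boundary.

\subsection{The boundary symbol}\label{ssec:symbol}

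Let $\nu\in\mathbb Z^d$ have nonnegative entries with greatest common divisor
$1$, and put $b=\max_i\nu_i$. Consider the grid $\mathbb Z^d$ and the half-space
$\nu\cdot x>\tau$, with $0<\tau<1$. The ghost points are those with
$\nu\cdot x=-l$, $l=0,\dots,b-1$, and their vectors $\xi$ in \eqref{ghost} are
\[
\xi_l=(\tau+l)\,\nu/|\nu|^2 .
\]
For $\theta\in\mathbb R^d$, the \emph{mode}
$z^x=\ee^{\ii\theta\cdot x}\zeta^{\nu\cdot x}$ solves the homogeneous internal
equations if
\begin{equation}\label{disp}
\sum_{i=1}^da_i(z_i+z_i^{-1}-2)=0,\qquad z_i=\ee^{\ii\theta_i}\zeta^{\nu_i}.
\end{equation}
We call $\theta$ \emph{regular} if \eqref{disp} has exactly $b$ roots
$\zeta_1,\dots,\zeta_b$ with $0<|\zeta_j|<1$, all of them simple. These roots,
and the corresponding vectors $z_j$, are then locally analytic in $\theta$. The
ghost equations act on these modes through the matrix-valued symbol
\[
M(\tau,\theta)=\Bigl[\zeta_j^{-l}\prod_{i=1}^dP(\xi_{l,i},z_{j,i})
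\Bigr]_{l=0,\dots,b-1;\ j=1,\dots,b},\qquad D=\det M .
\]
Its entries are polynomials in $\tau$. Adding a real multiple of $\nu$ to
$\theta$ leaves the $z_j$ unchanged and multiplies $D$ by a unimodular factor.
Hence $\nu\cdot\nabla_\theta D=0$ at every zero of $D$.

\begin{definition}\label{def:crit}
The direction $\nu$ is \emph{critical} if there are $\tau_0\in(0,1)$, a regular
$\theta_0$, an odd integer $k\ge1$, nonzero numbers $\alpha,\beta\in\mathbb C$
and a nonzero vector $e\in\mathbb R^d$ such that
\[
D(\tau,\theta_0)=\alpha(\tau-\tau_0)^k+O(|\tau-\tau_0|^{k+1}),\qquad
\nabla_\theta D(\tau_0,\theta_0)=\ii\beta e,\qquad
\operatorname{Re}(\alpha/\beta)\ne0,
\]
and $e_i=0$ whenever $\nu_i=0$.
\end{definition}

A critical direction stays critical in higher dimension if we append zeros to
$\nu$, $\theta_0$ and $e$. Indeed $P(0,z)=1$, and the new terms of \eqref{disp}
vanish to second order at $\theta_i=0$.

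\subsection{Estimating $\|A_h^{-1}\|_\infty$ from below}\label{ssec:packet}

\begin{proposition}\label{prop:packet}
Suppose that a critical direction exists, and fix $N$. There are $c,C>0$ such
that, for all small $h$ and all positions of the grid, some real grid function
$U_h$ satisfies
\[
\max_{\Omega_h}|U_h|\ge c,\qquad \|A_hU_h\|_\infty\le Ch^N .
\]
Moreover, if $A_hU_h$ is nonzero at a ghost point $G$, then
$|B_G-B_{G'}|\ge ch$ for every other ghost point $G'$.
\end{proposition}

\begin{proof}
All constants below, including the threshold for $h$, are independent of the
position of the grid. Changing the signs of $\beta$ and $e$ if necessary, assume
that $\operatorname{Re}(\alpha/\beta)>0$. Put $\sigma_i=e_i/|e|^2$ if $\nu_i>0$,
and $\sigma_i=-1$ if $\nu_i=0$. Then $\sigma\cdot\nu=0$ and $\sigma\cdot e=1$.
We use the scales
\[
\delta=h^{1/3},\qquad \eps=\delta^{1/(k+1)},\qquad
R=\eps^{-k-1/2}=\eps^{1/2}/\delta .
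\]

\emph{Step 1: choosing a piece of the boundary.}
Let $\varphi$ be the signed distance to $\partial\Omega$, positive inside. It is
smooth near $\partial\Omega$. Let $X_*$ minimize $(\nu-\delta\sigma)\cdot X$
over $\overline\Omega$. Then
$|\nu|\nabla\varphi(X_*)=\nu-\delta\sigma+O(\delta^2)$, and so
\[
|\nu|\,h^{-1}\varphi(X_*+hx)=(\nu-\delta\sigma)\cdot x+O(\delta)
\qquad\text{for }|x|=O(1/\delta).
\]
Fix $x^\circ\in\mathbb Z^d\cap\nu^\perp$ with $\sigma\cdot x^\circ\ne0$. Adding
$x^\circ$ to $x$ changes the linear term by $-\delta\sigma\cdot x^\circ$. We
start at a grid point nearest to $X_*$ and take $O(1/\delta)$ steps
$\pm hx^\circ$ to reach a grid point $X_0$ with
$|\nu|h^{-1}\varphi(X_0)=-\tau_0+O(\delta)$. From now on $x\in\mathbb Z^d$
labels the grid point $X_0+hx$. Since $h=\delta^3$, for $|x|\le1/\delta$ we have
\begin{equation}\label{dist}
|\nu|\,h^{-1}\varphi(X_0+hx)=\nu\cdot x-\tau_0-\delta\sigma\cdot x+\varrho(x),
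\qquad |\nabla^j\varrho|\le C_j\delta^{1+j}\quad(j\ge0).
\end{equation}

For $|x|\le5R$ the last two terms of the expansion are $o(1)$. Hence a point
with $|x|\le4R$ is internal exactly when $\nu\cdot x\ge1$, and it is a ghost
point exactly when $\nu\cdot x=-l$ with $0\le l<b$. Let $x'$ be the orthogonal
projection of $x$ on $\nu^\perp$, and put $y=\eps^kx'$. At a ghost point
$B_G-G=-\varphi\nabla\varphi$, so that
\[
h^{-1}(B_G-G)=|\nu|^{-2}(\tau_0+l+\eps\sigma\cdot y-\varrho)
(\nu-\delta\sigma+\nabla\varrho).
\]
All components of this vector are positive, by the choice of $\sigma$. Thus, for
$|x|\le3R$, all $\varsigma_i$ equal $1$, the stencil contains only internal and
ghost points, and \eqref{ghost} is used without modification, with
\begin{equation}\label{xi}
\xi=(\tau_0+\eps\sigma\cdot y+l)\,\nu/|\nu|^2+\eps^{k+1}\Xi_l(y).
\end{equation}
By \eqref{dist}, $\Xi_l$ and each of its derivatives are uniformly bounded for
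$|y|\le4\eps^{-1/2}$. After a cutoff outside $|y|\le3\eps^{-1/2}$, we may assume
this on all of $\nu^\perp$.

\emph{Step 2: exact solutions of the internal equations.}
Let $\mathcal S$ be the Schwartz space of functions $\nu^\perp\to\mathbb C^b$,
and write $w(y)=\int_{\nu^\perp}\ee^{\ii\eta\cdot y}\hat w(\eta)\,d\eta$. Fix a
smooth cutoff $\chi$ with small support, equal to $1$ near $0$. For
$w\in\mathcal S$ put
\begin{equation}\label{U}
U(x)=\sum_{j=1}^b\int_{\nu^\perp}\chi(\eps^k\eta)\,\ee^{\ii\theta\cdot x}
\zeta_j(\theta)^{\nu\cdot x}\,\hat w_j(\eta)\,d\eta,
\qquad\theta=\theta_0+\eps^k\eta .
\end{equation}
By \eqref{disp}, $U$ solves the homogeneous internal equations on all of
$\mathbb Z^d$. Integration by parts in $\eta$ gives, with a fixed $\rho_0<1$ and
for every $J$,
\begin{equation}\label{decay}
|U(x)|\le C_J\,\rho_0^{\,\nu\cdot x}(1+|y|)^{-J}\qquad(\nu\cdot x>-b),
\end{equation}
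uniformly for $w$ in a bounded subset of $\mathcal S$.

At a ghost point with $|x|\le3R$ and $\nu\cdot x=-l$, the left-hand side of
\eqref{ghost} applied to $U$ equals
$\ee^{\ii\theta_0\cdot x}(\mathcal Bw)_l(y)$. Here, with $\xi$ as in \eqref{xi},
\[
(\mathcal Bw)_l(y)=\sum_j\int_{\nu^\perp}\ee^{\ii\eta\cdot y}\chi(\eps^k\eta)\,
\zeta_j(\theta)^{-l}\prod_iP\bigl(\xi_i,z_{j,i}(\theta)\bigr)\,
\hat w_j(\eta)\,d\eta .
\]
Since $P$ is a polynomial in $\xi$, the operator $\mathcal B$ is a finite sum of
Fourier multipliers followed by multiplications by functions of $y$. We expand
each multiplier to first order in $\eps^k\eta$ and use \eqref{xi}. As
$2k\ge k+1$, this gives
\begin{equation}\label{B}
\mathcal B=M(\tau_0+\eps\sigma\cdot y,\theta_0)
-\ii\eps^k\,\nabla_\theta M(\tau_0,\theta_0)\cdot\nabla_y+\eps^{k+1}\mathcal R .
\end{equation}
The remainder $\mathcal R$ is a finite sum of the same kind, and every
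derivative of its factors has a polynomial bound independent of $h$ and of the
grid. Hence the operators $\mathcal R$ form an equicontinuous family on
$\mathcal S$.

\emph{Step 3: solving the ghost equations to any order.}
Let $\mathcal N$ consist of the first two terms of \eqref{B}, with $M$ replaced
by its adjugate $\operatorname{adj}M$. We multiply out and use the identity
$M\operatorname{adj}M=DI$ and its $\theta$-gradient. A derivative falling on
$\operatorname{adj}M(\tau_0+\eps\sigma\cdot y,\theta_0)$ produces an extra
factor $\eps$. Thus Definition~\ref{def:crit} gives
\[
\mathcal B\mathcal N=\eps^k(\Lambda+\eps\mathcal R'),\qquad
\Lambda=\beta\,e\cdot\nabla_y+\alpha(\sigma\cdot y)^k,
\]
where $\mathcal R'$ is again equicontinuous.

Write $y=te+y''$ with $y''\in\nu^\perp\cap\sigma^\perp$, so that
$\Lambda=\beta\partial_t+\alpha t^k$. Put
$\psi(t)=\alpha t^{k+1}/((k+1)\beta)$. Since $k$ is odd,
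$\operatorname{Re}\psi$ is a positive multiple of $|t|^{k+1}$. Therefore
$\phi(y)=\exp(-\psi(t)-|y''|^2)$ is a Schwartz function with $\Lambda\phi=0$. A
right inverse of $\Lambda$ is
\[
(Qv)(t,y'')=\frac1\beta\int_0^t\ee^{\psi(t')-\psi(t)}\,v(t',y'')\,dt' .
\]
It is continuous on $\mathcal S$. Indeed, the kernel has modulus at most $1$,
and at most $\exp(-c|t|^{k+1})$ when $|t'|\le|t|/2$, so $Qv$ decays rapidly.
Derivatives in $y''$ commute with $Q$, and derivatives in $t$ are controlled by
the equation $\Lambda Qv=v$.

Since $\nabla_\theta D(\tau_0,\theta_0)\ne0$, Jacobi's formula shows that there
is $v_0\in\mathbb C^b$ with
$w_0=\operatorname{adj}M(\tau_0,\theta_0)\,v_0\ne0$. For a fixed integer
$J\ge1$ with $J\ge3(k+1)N$, put
\[
w=\mathcal N\sum_{j=0}^{J-1}(-\eps Q\mathcal R')^j(\phi v_0).
\]
Then $w=\phi w_0+O(\eps)$ in $\mathcal S$. When $\mathcal B$ is applied the sum
telescopes, and $\mathcal Bw=O(\eps^{k+J})=O(h^N)$ in $\mathcal S$.

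\emph{Step 4: truncation.}
Take $U$ from \eqref{U} with this $w$. Let $U_h$ equal $U$ at the internal and
ghost points with $|x|\le R$, and $0$ at the others. At points with $|x|\le R/2$
the entries of $A_hU_h$ are $0$ or $O(h^N)$, by Steps 2 and 3. The equations at
points with $R/2<|x|\le2R$ involve only points where $\nu\cdot x\ge cR$ or
$|y|\ge c\eps^{-1/2}$. By \eqref{decay}, these entries are smaller than every
power of $h$. All other entries vanish, because every equation is local.

For a fixed $x\in\mathbb Z^d$ we have
\[
U(x)=\ee^{\ii\theta_0\cdot x}\sum_j\zeta_j(\theta_0)^{\nu\cdot x}w_{0,j}+O(\eps).
\]
Choose one point on each level $\nu\cdot x=1,\dots,b$. The $\zeta_j$ are
distinct and nonzero, so their Vandermonde matrix is invertible. Hence
$|U|\ge c$ at one of these internal points. Since $A_h$ is real, we may replace
$U_h$ by its real or imaginary part.

Finally, a ghost point with $|x|\le3R$ has
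$B_G=X_0+h(x'+\tau_0\nu/|\nu|^2+o(1))$, where $x'\in|\nu|^{-2}\mathbb Z^d$. Two
distinct grid points with the same $x'$ have levels differing by at least
$|\nu|^2\ge b$, so they cannot both be such ghost points. Since $A_hU_h$
vanishes for $|x|>2R$, the last assertion follows.
\end{proof}

\subsection{Critical directions: the diagonal case}\label{ssec:diag}

\begin{lemma}\label{lem:diag}
Suppose that $a=a_2+\dots+a_d>a_1$, and put
$r=(\sqrt a-\sqrt{a_1})/(\sqrt a+\sqrt{a_1})$. If $P(1/d,-r)<0$, then
$\nu=(1,\dots,1)$ is critical.
\end{lemma}

\begin{proof}
Here $b=1$. At $\theta_0=(\pi,0,\dots,0)$, equation \eqref{disp} reads
$(a-a_1)(\zeta+\zeta^{-1})=2(a+a_1)$. Its root in the unit disc is $r$, and
\[
D(\tau,\theta_0)=P(\tau/d,-r)\,P(\tau/d,r)^{d-1}.
\]
The second factor is positive by Lemma~\ref{lem:P}(b). So this real polynomial
equals $1$ at $\tau=0$ and is negative at $\tau=1$, and it has a zero
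$\tau_0\in(0,1)$ of odd order. Differentiating \eqref{disp} gives
$\nabla_\theta\log z_1=\ii e$ with $e=(a,-a_2,\dots,-a_d)/(a-a_1)$. By
Lemma~\ref{lem:P}(a), $\nabla_\theta D(\tau_0,\theta_0)=\ii\beta e$ with
\[
\beta=-\gamma(\tau_0/d)\,(1+r)^mP(\tau_0/d,r)^{d-1}.
\]
Both $\alpha$ and $\beta$ are real and nonzero.
\end{proof}

We apply the lemma twice. First let $d=2$ and $s\ge3$. By \eqref{P},
$P(1/2,-r)$ is positive at $r=0$ and strictly decreasing in $r\ge0$ and in $m$.
For each $r>0$ it tends to $-\infty$ as $m\to\infty$. Its unique positive zero
$r_s$ therefore decreases to $0$, starting from $r_3=2\sqrt3-3$. Thus $(1,1)$ is
critical whenever $a_2/a_1>\kappa_s$, where
\begin{equation}\label{kappa}
\kappa_s=\Bigl(\frac{1+r_s}{1-r_s}\Bigr)^2,\qquad \kappa_3=4+2\sqrt3,\quad
\kappa_4\approx3.47,\quad\kappa_5\approx2.48,\quad\kappa_s\downarrow1 .
\end{equation}
Next take the Laplacian with $d=3$. Then $r=3-2\sqrt2>0.17$, and
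\[
\sum_{j=1}^9c_j(1/3)\,1.17^{\,j}=1.012\ldots>1 .
\]
Hence $(1,1,1)$ is critical for the Laplacian for every $s\ge10$.

\subsection{Critical directions: the planar Laplacian with $6\le s\le12$}
\label{ssec:small}

In this subsection and the next, approximate values come from roots of explicit
polynomials and from the finite sum \eqref{P}. They are correct to one unit in
the last digit shown.

\begin{lemma}\label{lem:small}
For the planar Laplacian, $(1,3)$ is critical if $6\le s\le8$, and $(2,3)$ is
critical if $9\le s\le12$.
\end{lemma}

\begin{proof}
Write $\nu=(\nu_1,3)$ and $e=(3,-\nu_1)$, and take $\theta_0=(\pi,0)$. Then
$z=(-\zeta^{\nu_1},\zeta^3)$, and \eqref{disp} is a cubic in
$Y=\zeta+\zeta^{-1}$. It gives one real mode $z=(-r,q)$ and two conjugate modes
$z,\bar z$, so $\theta_0$ is regular:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\nu_1$ & cubic & real $\zeta$ & complex $z_1$ & complex $z_2$\\
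\midrule
$1$ & $Y^3-4Y-4$ & $0.54369$ & $0.4196+0.6063\,\ii$ & $0.3889-0.0974\,\ii$\\
$2$ & $Y^3-Y^2-3Y-2$ & $0.49619$ & $0.4419+0.4115\,\ii$ & $0.4233-0.2024\,\ii$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Step 1: reduction to a real function.}
We continue the modes analytically to $\theta=\theta_0-\ii\lambda e/|\nu|^2$,
with $\lambda$ real and small. Equation \eqref{disp} keeps real coefficients, so
there are still one real and two conjugate modes. They satisfy
\begin{equation}\label{logs}
3\log r-\nu_1\log q=\lambda,\qquad 3\log z_1-\nu_1\log z_2=\lambda+\ii\pi .
\end{equation}
Let $G_l\in\mathbb Z^2$ be the point with $\nu\cdot G_l=-l$ and first coordinate
in $\{0,-1,-2\}$. Then $G_l+\xi_l=\tau\nu/|\nu|^2-t_le$, where
\[
(t_0,t_1,t_2)=\bigl(0,\tfrac3{10},\tfrac6{10}\bigr)\ \text{ if }\nu_1=1,\qquad
(t_0,t_1,t_2)=\bigl(0,\tfrac8{13},\tfrac3{13}\bigr)\ \text{ if }\nu_1=2 .
\]
For the real and the complex mode, respectively, put
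\[
\Phi_l=r^{-\xi_{l,1}}P(\xi_{l,1},-r),\qquad
E_l=\Psi(\xi_{l,1},z_1)\Psi(\xi_{l,2},z_2).
\]
We use $\zeta^{-l}=\ee^{-\ii\theta\cdot G_l}z^{G_l}$ and \eqref{logs}, and
remove nonvanishing factors from the rows and columns of $M$. Row $l$ becomes
\[
\Bigl((-1)^{G_{l,1}}\Phi_l\Psi(\xi_{l,2},q),\quad \ee^{-\ii\pi t_l}E_l,\quad
\ee^{\ii\pi t_l}\overline{E_l}\Bigr).
\]
If the rows are ordered by increasing $t_l$, the signs $(-1)^{G_{l,1}}$
alternate. We shall see that $E_l\neq0$. Expanding along the first column, we
find that $D$ is a nonvanishing real-analytic multiple of the real function
\[
H(\tau,\lambda)=\sum_{l=0}^2W_l\Phi_l,\qquad
W_l=\frac{\Psi(\xi_{l,2},q)}{|E_l|}\,
\sin\bigl(\omega_l+\arg E_{l'}-\arg E_{l''}\bigr).
\]
Here $l',l''$ are the other two indices, with $t_{l'}<t_{l''}$, and
$\omega_l=\pi(t_{l''}-t_{l'})$.

At a zero of $D$ we have $\nabla_\theta D=\ii(\partial_\lambda D)\,e$, because
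$\nu\cdot\nabla_\theta D=0$. It therefore suffices to prove that $H(\cdot,0)$
changes sign on $[0,1]$, and that $\partial_\lambda H\ne0$ at its zeros in
$(0,1)$. Then there is a zero of odd order at which $\alpha/\beta$ is real and
nonzero.

\emph{Step 2: the change of sign.}
Let $\lambda=0$ and $0\le\tau\le1$. For the complex mode we use the following
bounds.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\nu_1$ & $|1-z_1|\le$ & $|z_1|\ge$ & $\xi_{l,1}\le$
 & $|1-z_2|\le$ & $|z_2|\ge$ & $\xi_{l,2}\le$\\
\midrule
$1$ & $0.84$ & $0.73$ & $3/10$ & $0.62$ & $0.40$ & $9/10$\\
$2$ & $0.70$ & $0.60$ & $6/13$ & $0.62$ & $0.46$ & $9/13$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{lem:P}(b) with $\gamma\le1/6$, both factors of $E_l$ are within
$0.03$ of $1$. More precisely, $|\log E_l|$ is at most $0.043$ for $s=6,7$, at
most $0.019$ for $s=8$, and at most $0.005$ for $9\le s\le12$. Also
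$|\cot\omega_l|$ is at most $0.727$ if $\nu_1=1$, and at most $1.13$ if
$\nu_1=2$. Consequently
\[
W_l\Phi_l=(1+\epsilon_l)\,F(\tau+l)\sin\omega_l,\qquad
F(t)=\zeta^{-t}P\Bigl(\frac{\nu_1t}{|\nu|^2},-r\Bigr)
P\Bigl(\frac{3t}{|\nu|^2},q\Bigr),
\]
where $\zeta$ is the real root, and $|\epsilon_l|$ is at most $0.11$, $0.05$ and
$0.02$ in the three ranges of $s$. We have $F(0)=1$ and
$\sin\omega_2=\sin\omega_0$. The ratio $\sin\omega_1/\sin\omega_0$ is $1.1756$
if $\nu_1=1$, and $0.7092$ if $\nu_1=2$. Evaluating \eqref{P} gives the values
of $F$ below. The last two rows follow by taking the least favourable
$\epsilon_l$.
\begin{center}
\begin{tabular}{crrrrrrr}
\toprule
$s$ & $6$ & $7$ & $8$ & $9$ & $10$ & $11$ & $12$\\
\midrule
$F(1)$ & $0.418$ & $0.217$ & $-0.038$ & $0.366$ & $0.262$ & $0.149$ & $0.025$\\
$F(2)$ & $-0.108$ & $-0.431$ & $-0.836$ & $-0.194$ & $-0.349$ & $-0.515$ & $-0.696$\\
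$F(3)$ & $-0.515$ & $-0.894$ & $-1.370$ & $-0.627$ & $-0.789$ & $-0.960$ & $-1.146$\\
\midrule
$H(0,0)/\sin\omega_0>$ & $1.2$ & $0.6$ & $0.02$ & $1.0$ & $0.8$ & $0.5$ & $0.2$\\
$H(1,0)/\sin\omega_0<$ & $-0.1$ & $-0.9$ & $-2.2$ & $-0.3$ & $-0.7$ & $-1.1$ & $-1.5$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Step 3: the derivative in $\lambda$.}
Along each mode, \eqref{disp} and \eqref{logs} give
\[
d\log z_2=\mu\,d\log z_1,\qquad d\lambda=(3-\nu_1\mu)\,d\log z_1,\qquad
\mu=-\frac{z_1-z_1^{-1}}{z_2-z_2^{-1}} .
\]
If $\nu_1=1$, then $\mu=0.214$ for the real mode and $\mu=0.107+0.810\,\ii$ for
the complex one. If $\nu_1=2$, the values are $0.473$ and $0.163+0.905\,\ii$. We
may therefore use $\log r$ as the parameter in place of $\lambda$. We denote the
derivative in $\log r$ by a dot. For the complex mode these values give
$|\dot z_i/z_i|\le1$, $i=1,2$.

By Lemma~\ref{lem:P}(a), $|z\,\partial_z\log\Psi|\le|1-z|^m/(6|P|)$. We use
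$|P(\xi,z_i)|\ge0.97|z_i|^\xi$ for the complex mode and $P(\xi,q)\ge q$ for the
real one. This yields the following upper bounds, where $\tilde\omega_l$ is the
argument of the sine in $W_l$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\nu_1$ & $|\dot\Psi/\Psi|$ at $(\xi_{l,2},q)$ & $|\dot E_l/E_l|$
 & $|\cot\tilde\omega_l|$\\
\midrule
$1$ & $0.10$ & $0.12$ & $0.9$\\
$2$ & $0.23$ & $0.02$ & $1.2$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $W_l>0$ and
\[
|\dot W_l/W_l|\le|\dot\Psi/\Psi|+(1+2|\cot\tilde\omega_l|)\max_j|\dot E_j/E_j|
<0.44 .
\]
Now let $0<\tau<1$. Lemma~\ref{lem:P}(a) gives
$\dot\Phi_l=-\gamma(\xi_{l,1})(1+r)^mr^{-\xi_{l,1}}<0$. Since
$\xi_{l,1}^2(1+mr)<0.8$ in all our cases, Lemma~\ref{lem:P}(c) gives
$\dot\Phi_l\le\Phi_l$. At a zero of $H$, the positive terms $W_l\Phi_l$ add up
to some $\Sigma\ge0$, and the negative ones add up to $-\Sigma$. If $\Sigma>0$,
then
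\[
\dot H=\sum_l\dot W_l\Phi_l+\sum_lW_l\dot\Phi_l\le0.88\,\Sigma-\Sigma<0 .
\]
If $\Sigma=0$, then $\dot H=\sum_lW_l\dot\Phi_l<0$ as well.
\end{proof}

\subsection{Critical directions: the planar Laplacian with large $s$}
\label{ssec:large}

\begin{lemma}\label{lem:large}
There is $s_0$ such that $(1,2)$ is critical for the planar Laplacian whenever
$s\ge s_0$.
\end{lemma}

\begin{proof}
Take $\theta=(0,\phi)$, so that $z=(\zeta,q)$ with $q=\ee^{\ii\phi}\zeta^2$. Put
$w=1-\zeta$ and $g=\zeta q^{-2/5}$, and let a prime denote $d/d\phi$. At
$\phi=\pi$, equation \eqref{disp} reads $Y^2-Y+2=0$ with $Y=\zeta+\zeta^{-1}$,
and $\zeta'/\zeta=\ii Y/(1-2Y)$. The two roots in the unit disc give
\[
\zeta_\pm=0.110\pm0.519\,\ii,\quad q_\pm=0.258\mp0.114\,\ii,\quad
|w_\pm|^2=1.062,\quad w_\pm'/w_\pm=\mp0.214-0.173\,\ii,
\]
and $\arg g_\pm=\pm1.53$. The two roots are conjugate, so $|w_+|=|w_-|$ at
$\phi=\pi$. We can therefore fix $\phi_*$ slightly below $\pi$ at which
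\[
1<|w_-|<|w_+|,\qquad|1-q_\pm|<1,\qquad g_+\ne g_-,\qquad
\lambda:=w_-'/w_-\notin\mathbb R .
\]
Put $Z=|w_-(\phi_*)|^{m+1}$, $\tau=5mt/Z$ and $\phi=\phi_*+v/m$. All limits
below are for $m\to\infty$, uniformly for $(t,v)$ in compact subsets of
$\mathbb C^2$.

For $|\xi|\le1/4$, the ratio
$c_{m-j}(\xi)/c_m(\xi)=\prod_{i=m-j}^{m-1}(i+1)/(i-\xi)$ has modulus at most
$(j+1)^2$, and it tends to $1$ for fixed $j$. Since $|w|>1$, dominated
convergence in \eqref{P} gives
\[
P(\xi,\zeta)=1+c_m(\xi)\,w^{m+1}\zeta^{-1}(1+o(1)).
\]
As $\tau$ is exponentially small, we have $c_m(\tau/5)=(t/Z)(1+o(1))$ and
$c_m((1+\tau)/5)=c_m(1/5)(1+o(1))$, where $c_m(1/5)\ge1/(5m^2)$. Moreover
$P(2\tau/5,q)\to1$ and $P(2(1+\tau)/5,q)\to q^{2/5}$. Hence the entries
$M_{1,\pm}$ do not vanish, and
\[
Z\,c_m(1/5)\,\frac{M_{0,\pm}}{M_{1,\pm}}
=g_\pm\bigl(t+\zeta_\pm Zw_\pm^{-m-1}\bigr)+o(1).
\]
Here $Zw_+^{-m-1}\to0$, while $Zw_-^{-m-1}$ equals, up to $o(1)$, a unimodular
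constant times $\ee^{-\lambda v}$. Subtracting the two expressions, we find that
a nonvanishing analytic multiple of $D$ has the form
\[
t-C_m\ee^{-\lambda v}+o(1),
\]
where $|C_m|>0$ does not depend on $m$. By Cauchy's estimates, the derivatives
of the error tend to zero too.

Consider a subsequence along which $C_m\to C$. Since $\lambda\notin\mathbb R$,
the function $t-C\ee^{-\lambda v}$ has a zero with $t>0$ and $v$ real. Its
partial derivatives there are $1$ and $\lambda t\notin\mathbb R$. So this is a
nondegenerate zero of a map $\mathbb R^2\to\mathbb C$, and it persists under
small $C^1$ perturbations. For large $m$ in the subsequence, $D$ thus has a real
zero with $0<\tau_0<1$, at which $\partial_\tau D\neq0$ and
$\partial_\phi D/\partial_\tau D\notin\mathbb R$. This is
Definition~\ref{def:crit} with $k=1$ and $e=(2,-1)$. Every sequence of values
$m\to\infty$ has such a subsequence, so only finitely many $m$ can fail.
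\end{proof}

\subsection{Norm estimates and divergence}\label{ssec:main}

\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, and
assume one of the following:
\begin{itemize}
\item[(i)] $L=-\Delta$, $d\ge3$ and $s\ge6$;
\item[(ii)] $L=-\Delta$, $d=2$, and either $6\le s\le12$ or $s\ge s_0$, where
$s_0$ is the absolute constant of Lemma~\ref{lem:large};
\item[(iii)] $d\ge2$, $s\ge3$ and $\max_ia_i/\min_ia_i>\kappa_s$, where
$\kappa_s\le4+2\sqrt3$ is given by \eqref{kappa}.
\end{itemize}
Then for every $N$ there is $h_0>0$ such that
\[
\|A_h^{-1}\|_p\ge h^{-N}
\]
for all $h<h_0$, all positions of the grid and all $p\in[1,\infty]$.
\end{theorem}

\begin{proof}
A critical direction exists in each case. In case (ii) we use
Lemmas~\ref{lem:small} and~\ref{lem:large}. In case (i) we append zeros to the
directions of Lemma~\ref{lem:small} if $s\le12$, and to $(1,1,1)$ otherwise. In
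case (iii) we reorder the coordinates and append zeros to $(1,1)$.
Proposition~\ref{prop:packet} now gives the claim for $p=\infty$. The size of
$A_h$ is $O(h^{-d})$, so its induced $p$-norms agree up to factors $O(h^{-d})$.
Since $N$ is arbitrary, the claim follows for all $p$.
\end{proof}

A polynomial loss of stability need not affect smooth solutions. Indeed,
in~\cite{CERSS} the error is observed to be of second order in spite of the
factor $h^{-1/p}$. The loss in Theorem~\ref{th:main} does affect them.

\begin{corollary}\label{cor:div}
Under the assumptions of Theorem~\ref{th:main}, fix any sequence of grids with
$h\to0$ on which $A_h$ is invertible. For $u\in C^\infty(\overline\Omega)$, let
$u_h$ be the numerical solution with the exact data $f=Lu$ and
$g=u|_{\partial\Omega}$. Then, for all $u$ in a residual (hence dense) subset of
$C^\infty(\overline\Omega)$,
\[
\limsup_{h\to0}\ h^N\max_{\Omega_h}|u_h-u|=\infty\qquad\text{for every }N .
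\]
\end{corollary}

\begin{proof}
The maps $u\mapsto u_h$ are linear and continuous on the Fr\'echet space
$C^\infty(\overline\Omega)$. Suppose that, for some integer $N\ge0$, the set of
$u$ with $\sup_hh^N\max_{\Omega_h}|u_h|<\infty$ is not meagre. By the
Banach--Steinhaus theorem, there are $C$ and $J\ge2$ such that
\begin{equation}\label{BS}
h^N\max_{\Omega_h}|u_h|\le C\|u\|_{C^J(\overline\Omega)}
\qquad\text{for all $u$ and all grids in the sequence}.
\end{equation}
Take $U_h$ from Proposition~\ref{prop:packet} with exponent $N+J+2$. By the
separation stated there, we can interpolate the internal and ghost entries of
$A_hU_h$ by smooth data $f$ and $g$, using disjoint bumps of width proportional
to $h$. The $C^{J+1}$ norms of these data are $O(h^{N+1})$. By the Schauder
estimates, the solution $u$ of \eqref{pde} is smooth and satisfies
$\|u\|_{C^J}=O(h^{N+1})$. Its numerical solution on this grid is $U_h$, so
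\eqref{BS} gives $c\,h^N\le Ch^{N+1}$, which is false for small $h$. Hence each
of these sets is meagre, and so is their union over $N$.
\end{proof}

\subsection{Spectral results: comments}\label{ssec:comments}

\begin{itemize}
\item The spectral distribution does not detect the instability. Suppose that
the modified equations, if any, have bounded coefficients. Then
$h^2A_h=X_h+Y_h$, where $X_h$ is the symmetric internal block padded with zeros,
and $Y_h$ has bounded norm and rank $O(h^{1-d})$. Computing the traces of its
powers shows that $\{X_h\}$ is distributed as $\sum_ia_i(2-2\cos\theta_i)$.
By~\cite{GS}, a bounded Hermitian sequence keeps its eigenvalue distribution
under bounded perturbations whose trace norm is negligible with respect to the
size. So the distribution found in~\cite{CERSS} persists on smooth domains for
every $s$.
\item At the ghost points used in our construction, $\xi_i\le9/10+o(1)$ for all
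$i$. For fixed $s$, the diagonal coefficient $\prod_i\ell_0(\xi_i)$ is therefore
bounded away from zero. The instability comes from the coupling of many ghost
equations along the boundary.
\item The factor $h^{-1/p}$ in Theorem~\ref{th:box} reflects the different
scaling of the internal and ghost rows. The growth in Theorem~\ref{th:main}
survives every rescaling of rows and columns by factors between two fixed powers
of $h$.
\end{itemize}

\section{Conclusions}\label{sec:final}

The norm estimate of~\cite{CERSS} extends to all stencil sizes, all dimensions
and all operators \eqref{pde} on a box with one unfitted face. Under any of the
assumptions of Theorem~\ref{th:main}, it extends to no bounded smooth domain,
even with a larger power of $1/h$. In particular, a stability theory for the
biquadratic scheme cannot cover both curved domains and arbitrary elliptic
coefficients: it already fails for $-u_{xx}-8u_{yy}$ on a disc.

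Some questions are not settled here. For the planar Laplacian we have not
computed $s_0$, and the finitely many sizes $12<s<s_0$ are not covered. We make
no claim about the Laplacian with $s\le5$ on curved domains, so we do not assert
that $6$ is the exact threshold. The fourth order schemes of~\cite{CR24} use
other internal stencils and have different boundary symbols. Finally, our bounds
are asymptotic, and it would be useful to know the mesh size at which the growth
becomes visible in computations.

\end{document}
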